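\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\oracle}{{\sf D}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\spn}{span}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Ex}[Th]{Example}
\newtheorem{Rem}[Th]{Remark}
\newtheorem{Algo}[Th]{Algorithm}

\title{Constructing the subdifferential of a sum of max functions from directional derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The subdifferential of a finite max function is a polytope, and finitely many directional derivatives determine it. We ask how many are needed when $m$ such functions on $\R^n$, each with at most $k$ pieces, are added and only their sum can be observed. The subdifferential may then have $k^m$ vertices, although $kmn$ numbers describe it. We prove that, for fixed $k\ge2$ and all $n\ge2$, the optimal number of directional derivatives is of order $mn+m^{\min\{n,k\}-1}$. The algorithm is deterministic and assumes no general position. The lower bound also holds for randomized algorithms.
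\end{abstract}

\noindent{\bf Key words.} subdifferential, directional derivative, Minkowski sum, Geometric Probing, oracle complexity.

\medskip
\noindent{\bf AMS subject classifications.} Primary 52B55, 49J52; Secondary 68Q25, 90C56.

\section{Introduction}

Nonsmoothness often enters an optimization model through many small terms. An $\ell_1$ residual is a sum of maxima of two functions. A multiclass hinge loss with $k$ classes is a sum of maxima of $k$ functions. In both cases the objective has the form
\begin{equation}\label{eq:f}
 f(x)=\sum_{j=1}^m\ \max_{1\le i\le k} f_{ij}(x),\qquad f_{ij}\in\mathcal{C}^1(\R^n),
\end{equation}
typically with $k$ small and $m$ large. The first order behaviour of $f$ at a point $\bar x$ is encoded in its {\em subdifferential} $\partial f(\bar x)$, which is a polytope.

Motivated by derivative-free optimization, Audet and Hare \cite{AH} counted the directional derivatives that suffice to recover this polytope for a single max function. Their bounds include $3n-1$ for $k=2$ and $5n-1$ for $k=3$. If the terms of \eqref{eq:f} could be examined separately, then $O(mn)$ directional derivatives would therefore suffice for these values of $k$. A black box, however, reports only the total. This paper asks {\em how much harder the reconstruction becomes when only the sum can be observed.}

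Two answers suggest themselves. The general bounds of {\em Geometric Probing} grow with the numbers of vertices and facets, and $\partial f(\bar x)$ can have $k^m$ vertices. On the other hand, $\partial f(\bar x)$ is determined by $kmn$ real numbers, so one might hope for a bound that is linear in $m$. Neither answer is correct. With constants that depend only on $k$, we show that
\begin{itemize}
\item in $\R^n$, a deterministic algorithm recovers the subdifferential exactly from $O(mn+m^{k-1})$ directional derivatives (Section \ref{sec:n});
\item already in $\R^3$ with $k=3$, every deterministic algorithm needs $\lfloor m/12\rfloor^2$ directional derivatives in the worst case (Example \ref{ex:three}); and
\item for all $n,k\ge2$, the optimal number is of order $mn+m^{\min\{n,k\}-1}$, with or without randomization (Theorem \ref{th:main}).
\end{itemize}
Thus summation costs only a constant factor for maxima of two functions. Each further piece raises the exponent of $m$ by one, until $k$ reaches the dimension.

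Section \ref{sec:def} states the problem in terms of polytopes and reviews related work. Section \ref{sec:small} treats dimensions up to $k$, and Section \ref{sec:n} treats higher dimensions. The lower bounds are in Section \ref{sec:lower}. Section \ref{sec:disc} summarizes the results and their limitations.

\section{Definitions and problem abstraction}\label{sec:def}

For a nonempty polytope $P$, let $h_P(d)=\max_{v\in P}v^\top d$ be its support function. Let $f$ be as in \eqref{eq:f}, and let $X_j$ be the convex hull of the gradients $\nabla f_{ij}(\bar x)$ of those pieces that attain the $j$th maximum at $\bar x$. The directional derivative of $f$ is
\[
 df(\bar x;d)=\lim_{\tau\searrow0}\frac{f(\bar x+\tau d)-f(\bar x)}{\tau}=\sum_{j=1}^m h_{X_j}(d)=h_X(d),
 \qquad X=X_1+\dots+X_m .
\]
Since $f$ is locally Lipschitz, its regular subdifferential is $\{v: v^\top d\le df(\bar x;d)\mbox{ for all }d\}$ \cite[Ex 8.4]{RW}. Hence $\partial f(\bar x)=X$.

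Let $\cP(n,m,k)$ be the class of Minkowski sums of $m$ nonempty polytopes in $\R^n$, each with at most $k$ vertices. Every member of the class arises as above, with $\bar x=0$ and linear $f_{ij}$. Our problem is therefore the following.
\begin{quote}\em
Given $n$, $m$, $k$ and an oracle $\oracle(d)=h_X(d)$ for an unknown $X\in\cP(n,m,k)$, determine $X$.
\end{quote}
The summands are not requested, since $X$ need not determine them.

Algorithms are adaptive and work with exact real numbers. Only oracle calls are counted. We write $Q(n,m,k)$ for the least worst-case number of calls of a deterministic algorithm. A randomized algorithm has a fixed budget of calls and must be correct on each input with probability at least $2/3$. All decision rules are assumed to be measurable.

\begin{Th}[Optimal number of oracle calls]\label{th:main}
For every $k\ge2$ there are constants $c_k,C_k>0$ such that, for all $n\ge2$ and $m\ge1$,
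\[
 c_k\left(mn+m^{\min\{n,k\}-1}\right)\ \le\ Q(n,m,k)\ \le\ C_k\left(mn+m^{\min\{n,k\}-1}\right).
\]
The lower bound also holds for randomized algorithms.
\end{Th}

\subsection{Links to Geometric Probing and network extraction}

The oracle $\oracle$ is a hyperplane probe. Probing of polygons goes back to Cole and Yap \cite{CY}. Dobkin, Edelsbrunner and Yap \cite{DEY} bound the number of probes for a polytope with a known interior point in terms of its numbers of vertices and facets. Together with the face counts of Gritzmann and Sturmfels \cite{GS} for Minkowski sums, their approach gives order $m^{n-1}$ in each fixed dimension. The upper bound of Theorem \ref{th:main} for $n\le k$ is thus essentially known. The new statements are that the exponent stops growing at $n=k$, and that it is optimal in every dimension.

Emiris, Fisikopoulos and G\"artner \cite{EFG} compute the edge skeleton of a polytope, such as a Minkowski sum, from an optimization oracle and a given superset of its edge directions. Here the oracle returns only values, and most of the work lies in finding the edge directions. Khan and Yuan \cite{KY} show that four directional derivatives yield a single subgradient of a function of two variables.

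For $k=2$, the function $h_X$ is a ReLU network with one hidden layer. Daniely and Granot \cite{DG} extract such networks, with biases and arbitrary signs, from $O(mn+m\log(1/\delta))$ values, where $\delta$ quantifies a general position assumption. The order $mn$ for $k=2$ is therefore to be expected. For $k\ge3$, the function $h_X$ is a convex maxout network without biases, and we know of no earlier determination of its query complexity.

\subsection{Notation}

From now on $k\ge2$ is fixed, and the constants in $O(\cdot)$ depend only on $k$. We fix a decomposition $X=X_1+\dots+X_m$ for the analysis. The linear subspace parallel to the affine hull of $X_j$ is denoted by $L_j$, so $\dim L_j\le k-1$. {\em Lines} and {\em planes} are linear subspaces of dimensions one and two. A segment counts as its own edge. We write $t^+=\max\{t,0\}$, and $\e_i$ is the $i$th coordinate vector.

The orthogonal projection onto a subspace $U$ is $\pi_U$. The restriction of $\oracle$ to $U$ is an oracle for $\pi_UX=\sum_j\pi_UX_j$.

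Let $F_d(P)$ be the face of $P$ on which $v\mapsto v^\top d$ is maximal. We use the standard identities
\begin{equation}\label{eq:faces}
 F_d(P+P')=F_d(P)+F_d(P'),\qquad h_P'(d;\cdot)=h_{F_d(P)},
\end{equation}
where $h_P'(d;\cdot)$ is the directional derivative of $h_P$ at $d$. They have the following consequence.
\begin{quote}
(E)\quad The edge directions of a Minkowski sum are exactly the edge directions of its summands.
\end{quote}
Indeed, an edge of the sum is a sum of vertices and parallel edges. Conversely, a generic vector exposing an edge of one summand exposes a vertex or a parallel edge of every other summand.

Several steps below choose a vector or a subspace that avoids finitely many known degeneracies. A generic choice does so, and we fix any rule for making it.

\section{Spaces of dimension at most $k$}\label{sec:small}

The next lemma is a variant of the bound in \cite{DEY}. We include a proof because no interior point is given in our setting.

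\begin{Lem}[Probing an arbitrary polytope]\label{lem:general}
A full-dimensional polytope $Y\subset\R^N$ with $n_v$ vertices and $n_F$ facets can be reconstructed from at most $2N+(2N+4)n_v+n_F$ values of $h_Y$. The numbers $n_v$ and $n_F$ need not be known.
\end{Lem}

\begin{proof}
The values $h_Y(\pm\e_i)$ give a number $R>0$ with $\|v\|\le R$ on $Y$. Let $S$ be the convex hull of the vertices found so far, with $h_\emptyset=-\infty$. We alternate between finding an open ball $B$ on which $h_Y>h_S$ and using $B$ to find a new vertex.

{\em Finding a ball.} If $S=\emptyset$, any ball will do. Otherwise it suffices to find $d$ with $\delta=h_Y(d)-h_S(d)>0$. Both functions are $R$-Lipschitz, so we may then take the ball of centre $d$ and radius $\delta/(2R)$.

If $S$ lies in a hyperplane, then one of the two unit normals of that hyperplane serves as $d$. If $S$ is full-dimensional, we try its outer unit facet normals in turn, reusing known values. If none has $h_Y(d)>h_S(d)$, then $S=Y$ and we stop. A trial with $h_Y(d)=h_S(d)$ occurs at a facet normal of $Y$. Over the whole run, finding balls therefore costs at most $2n_v+n_F$ calls.

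{\em Finding a vertex.} We maintain one sequence $d^1,d^2,\dots$ throughout the run. A {\em candidate} is a point $w$ satisfying $w^\top d^i=h_Y(d^i)$ for all $i$ in some set $I$ of $N$ indices already used. Choose the next direction $d^t\in B$ outside the span of any $N-1$ or fewer earlier directions, and so that it takes distinct values on the finitely many current candidates. Evaluate $h_Y(d^t)$.

At most one of these candidates $w$ satisfies $w^\top d^t=h_Y(d^t)$. If there is one, with index set $I$, use one more call to test whether
\[
 h_Y\Big(\sum_{i\in I}d^i\Big)=\sum_{i\in I}h_Y(d^i).
\]
Equality holds exactly when some point of $Y$ maximizes every $d^i$ with $i\in I$, that is, when $w\in Y$. In that case $w$ is the only maximizer of $\sum_{i\in I}d^i$, so it is a vertex. It is new because $w^\top d^t>h_S(d^t)$. If no vertex is found, continue with $d^{t+1}\in B$.

Charge each $d^t$ to a vertex of $Y$ that maximizes it. As $d^t\in B$, that vertex is not yet in $S$. A vertex receiving its $(N+1)$st charge is already a candidate, so it is tested and found. The sequence thus has at most $(N+1)n_v$ terms, and each costs at most two calls.
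\end{proof}

\begin{Cor}[Reconstructing a projection]\label{cor:proj}
If $U$ is a subspace of dimension $N$, with $1\le N\le k$, then $\pi_UX$ can be reconstructed with $O(m^{N-1})$ oracle calls.
\end{Cor}

\begin{proof}
Let $C$ be a unit cube in $U$ and set $Y=\pi_UX+C$. This polytope is full-dimensional in $U$, and each value of $h_Y$ costs one call. By (E), it has at most $M=m\binom k2+N$ edge directions.

Each facet is parallel to the span of $N-1$ edge directions, so there are at most $2\binom M{N-1}$ facets. The hyperplanes orthogonal to the edge directions cut $U$ into $O(M^{N-1})$ open cones, and all vectors in one cone expose the same vertex. Hence there are $O(M^{N-1})$ vertices. Lemma \ref{lem:general} gives $Y$, and $h_{\pi_UX}=h_Y-h_C$.
\end{proof}

Taking $U=\R^n$ proves the upper bound in Theorem \ref{th:main} when $n\le k$.

We call the reconstruction of $\pi_\Pi X$, for a plane $\Pi$, a {\em scan} of $\Pi$. It costs $O(m)$ calls, and it could also be carried out by the planar algorithm of \cite{AH}. By (E), the polygon $\pi_\Pi X$ has at most $km$ edge directions.

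\section{$n$-dimensional space with $n>k$}\label{sec:n}

We shall see that a suitable $k$-dimensional projection determines $X$ up to translation. Which projections are suitable depends on the edge directions of $X$, and these are unknown. We therefore first use scans to build a finite list of subspaces that includes every $L_j$. False entries in the list do no harm, so we never need to decide which summand produced a given observation.

\subsection{Finding one direction in every summand}

\begin{Lem}[Voting]\label{lem:vote}
Let $U$ be a subspace of dimension $N$. With $O(mN)$ oracle calls, one can construct a set $A(U)\subset U\setminus\{0\}$ of at most $k^3m$ vectors that meets every nonzero subspace $\pi_UL_j$.
\end{Lem}

\begin{proof}
For $N\le1$, take a basis of $U$. Suppose $N\ge2$ and put $T=k(k-1)N$. We scan planes $\Pi_1,\dots,\Pi_T\subset U$ in turn. Let $K_t\subset\Pi_t$ consist of one unit normal for each edge direction of $\pi_{\Pi_t}X$. If that projection is a point, let $K_t$ consist of one arbitrary unit vector of $\Pi_t$. Thus $1\le|K_t|\le km$.

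A {\em candidate} at time $t$ is a hyperplane of $U$ spanned by vectors of $K_1\cup\dots\cup K_{t-1}$. Choose $\Pi_t$ to have intersection $\{0\}$ with
\begin{enumerate}
\item[(i)] every span of at most $N-2$ vectors of $K_1\cup\dots\cup K_{t-1}$, and
\item[(ii)] every intersection of two distinct candidates.
\end{enumerate}
These are finitely many subspaces of codimension at least two in $U$, so a generic plane qualifies. By (ii), each vector of $K_t$ lies in at most one candidate. If it lies in one, it casts a vote for that candidate.

Let $A(U)$ contain one unit normal in $U$ for each hyperplane that receives at least $N$ votes in total. At most $Tkm$ votes are cast, so $|A(U)|\le k^3m$. The scans cost $O(mN)$ calls.

Now suppose that $P=\pi_UX_j$ is not a point. For each $t$, some $d^t\in K_t$ is orthogonal to the difference of two distinct vertices of $P$. If $\pi_{\Pi_t}P$ is a point, any vector of $K_t$ has this property. Otherwise $\pi_{\Pi_t}P$ has an edge, whose endpoints are projections of vertices of $P$, and $K_t$ contains a normal to this edge by (E).

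There are at most $\binom k2$ pairs of vertices, so one difference $a\in\pi_UL_j$ occurs for at least $2N$ values of $t$. By (i), the first $N-1$ of the corresponding vectors $d^t$ are linearly independent. They span $U\cap a^\perp$, which is a candidate from then on and receives votes from the remaining $N+1$ or more. Hence $A(U)$ contains a multiple of $a$.
\end{proof}

\subsection{Finding the last direction}

Repeated use of Lemma \ref{lem:vote} builds up the spaces $L_j$ one dimension at a time. The last round would have to be run for $O(m^{k-2})$ subspaces, which is too expensive. In that round, however, only one direction of $L_j$ is missing, and the resulting list may have any finite length. This lets different subspaces share their scans.

\begin{Def}
A {\em catalogue} of a subspace $U$ is a finite set of lines in $U$ that includes $\pi_UL_j$ whenever $\dim\pi_UL_j=1$.
\end{Def}

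If $\dim U\le1$, then a catalogue is available without any oracle call.

\begin{Lem}[Merging catalogues]\label{lem:merge}
Suppose that $U\cap U'=\{0\}$ and that catalogues of $U$ and $U'$ are known. Then at most one scan yields a catalogue of $U+U'$.
\end{Lem}

\begin{proof}
We may assume that both spaces are nonzero. Choose a nonzero $p\in U$ that is orthogonal to no line in the catalogue of $U$. Let $C$ be the finite set consisting of $0$ and of the points $u$ on these lines with $p^\top u=1$. Define $p'$ and $C'$ in the same way for $U'$, and scan $\Pi=\spn\{p,p'\}$.

Suppose $\pi_{U+U'}L_j=\R b$ with $b\neq0$. Then $\pi_UL_j=\R\,\pi_Ub$, so $\pi_Ub$ is either zero or spans a line of the catalogue of $U$. The same holds for $U'$. Therefore
\begin{equation}\label{eq:merge}
 \pi_Ub=(p^\top b)\,u,\qquad \pi_{U'}b=(p'^\top b)\,u'\qquad\mbox{for some }u\in C,\ u'\in C'.
\end{equation}
The map $b\mapsto(\pi_Ub,\pi_{U'}b)$ is injective on $U+U'$. In particular, $p^\top b$ and $p'^\top b$ are not both zero, so $\pi_\Pi X_j$ is a segment parallel to $\pi_\Pi b$. By (E), the scan leaves finitely many possibilities for the ratio $p^\top b:p'^\top b$. By \eqref{eq:merge} and injectivity, each choice of this ratio and of $u,u'$ determines at most one line $\R b$. These lines form a catalogue.
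\end{proof}

The next proof uses the familiar device of forming all leave-one-out products from prefixes and suffixes.

\begin{Lem}[Sharing scans]\label{lem:share}
Let $U$ be a subspace and let $A\subset U\setminus\{0\}$ be finite. Catalogues of all the spaces $U\cap a^\perp$, $a\in A$, can be obtained with at most $\dim U+4|A|$ scans in total.
\end{Lem}

\begin{proof}
Partition $A$ into sets $B_1,B_2,\dots$, each a maximal linearly independent subset of the vectors not yet used. The spans of these sets decrease, so the spaces $Z_i=U\cap B_i^\perp$ increase. Adding one line at a time gives catalogues of all the $Z_i$ with at most $\dim U$ merges.

Fix $B_i=\{a_1,\dots,a_s\}$, and let $c_1,\dots,c_s$ be the dual basis in $\spn B_i$. Then
\[
 U\cap a_l^\perp=Z_i\oplus\spn\{c_1,\dots,c_{l-1}\}\oplus\spn\{c_{l+1},\dots,c_s\}.
\]
Catalogues of the spans of all prefixes and suffixes of $c_1,\dots,c_s$ take at most $2s$ merges. Two more merges for each $l$ complete the work for $B_i$.
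\end{proof}

\subsection{Lifting a projection}

Let $\cE$ be a finite set of lines in $\R^n$. A {\em flat} is a subspace spanned by members of $\cE$. An {\em $\cE$-polytope} is a polytope whose edges are all parallel to members of $\cE$. Its faces are again $\cE$-polytopes, and its affine hull is a translate of a flat.

Let $G_r$ be the linear span of the support functions of the $\cE$-polytopes of dimension at most $r$. In particular, $G_0$ is the space of linear functions. The proof below passes to faces and discards terms of lower dimension. An argument of this type is used for another purpose in \cite[Sec 5]{KMPS}.

\begin{Lem}[Unique lifting]\label{lem:lift}
Let $W$ be a subspace such that $\pi_W$ is injective on every flat of dimension at most $k$. If $g\in G_{k-1}$ vanishes on $W$, then $g$ is linear.
\end{Lem}

\begin{proof}
It suffices to show that $g\in G_r$ implies $g\in G_{r-1}$, for $1\le r\le k-1$. Translating a polytope changes its support function by a linear function. We may therefore write
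\[
 g=g_0+\sum_L g_L ,
\]
where $g_0\in G_{r-1}$, the sum runs over the flats of dimension $r$, and $g_L$ is a linear combination of support functions of $\cE$-polytopes contained in $L$.

Fix such a flat $L$. If a line $\Lambda\in\cE$ is not contained in $L$, then injectivity on $L+\Lambda$ gives $\pi_W\Lambda\not\subset\pi_WL$. The space $W\cap L^\perp$ is the orthogonal complement of $\pi_WL$ in $W$. Hence a generic $d\in W\cap L^\perp$ is orthogonal to exactly those members of $\cE$ that lie in $L$.

Take the directional derivative of the expression for $g$ at this $d$. By \eqref{eq:faces}, each polytope $P$ is replaced by $F_d(P)$. The edges of $F_d(P)$ are orthogonal to $d$, so $F_d(P)$ lies in a translate of $L$. It follows that
\[
 g'(d;u)=c^\top u+\varphi(\pi_Lu)\qquad(u\in\R^n)
\]
for some vector $c$ and some function $\varphi$ on $L$. The left side vanishes for $u\in W$. The map $\pi_L:W\to L$ is the adjoint of the injective map $\pi_W:L\to W$, so it has a linear right inverse $\rho$. Then $\varphi(y)=-c^\top\rho(y)$, and $g'(d;\cdot)$ is linear.

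On the other hand, $F_d(P)=P$ if $P\subset L$. If $P$ lies in another flat $L'$ of dimension $r$, then $\dim F_d(P)\le\dim(L\cap L')<r$. The faces arising from $g_0$ also have dimension less than $r$. Hence $g'(d;\cdot)-g_L\in G_{r-1}$, and so $g_L\in G_{r-1}$. As $L$ was arbitrary, $g\in G_{r-1}$.
\end{proof}

\subsection{The algorithm}

\begin{Algo}[Finding $X\in\cP(n,m,k)$ when $n>k$]\label{algo}\ \\[-4mm]
\begin{enumerate}
\item {\sf Reduce the dimension.} Set $V_0=\{0\}$ and $V_{r+1}=V_r+\spn A(V_r^\perp)$ for $r=0,\dots,k-2$, using Lemma \ref{lem:vote}. Put $V=V_{k-1}$. If $k=2$, let $\cF$ consist of $\{0\}$ and the lines spanned by the vectors of $A(\R^n)$, and go to Step 4.

\item {\sf Grow subspaces.} Set $\cT_0=\{\{0\}\}$. For $r=0,\dots,k-3$, compute $U_L=V\cap L^\perp$ and $A_L=A(U_L)$ for each $L\in\cT_r$, and set
\[
 \cT_{r+1}=\{L+\R a\ :\ L\in\cT_r,\ a\in A_L\}.
\]

\item {\sf Add the last direction.} For each $L\in\cT_{k-3}$, apply Lemma \ref{lem:share} to $U_L$ and $A_L$. Let $\cF$ consist of the members of $\cT_0,\dots,\cT_{k-2}$ and all spaces $L+\R a+\Lambda$, where $L\in\cT_{k-3}$, $a\in A_L$, and $\Lambda$ is in the catalogue of $U_L\cap a^\perp$.

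\item {\sf List edge directions.} Choose a subspace $W_1$ of dimension $k-1$ such that $\pi_{W_1}$ is injective on every member of $\cF$. Reconstruct $\pi_{W_1}X$. Let $\cE$ be the set of lines that lie in a member of $\cF$ and project onto an edge direction of $\pi_{W_1}X$.

\item {\sf Lift.} Choose a subspace $W$ of dimension $k$ such that $\pi_W$ is injective on every flat of $\cE$ of dimension at most $k$. Reconstruct $\pi_WX$, and evaluate $\oracle(\e_1),\dots,\oracle(\e_n)$.
\end{enumerate}
Return any Minkowski sum $X'$ of $\cE$-polytopes of dimension at most $k-1$ such that $\pi_WX'=\pi_WX$ and $h_{X'}(\e_i)=\oracle(\e_i)$ for all $i$.
\end{Algo}

\begin{Th}[Correctness and cost of Algorithm \ref{algo}]\label{th:upper}
For every $X\in\cP(n,m,k)$ with $n>k$, Algorithm \ref{algo} returns $X$ after $O(mn+m^{k-1})$ oracle calls.
\end{Th}

\begin{proof}
{\em Step 1.} Suppose $L_j\not\subset V_r$. By Lemma \ref{lem:vote}, there is $b\in L_j\setminus V_r$ whose projection onto $V_r^\perp$ belongs to $A(V_r^\perp)$. Then $b\in V_{r+1}$, so $\dim(L_j\cap V_{r+1})>\dim(L_j\cap V_r)$. Since $\dim L_j\le k-1$, the space $V$ contains every $L_j$. Moreover $\dim V\le k^4m$, and the step costs $O(mn)$ calls. If $k=2$, every nonzero $L_j$ is a line meeting $A(\R^n)$, so $\cF$ includes every $L_j$.

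{\em Step 2.} We use the observation that
\begin{equation}\label{eq:quot}
 L\subset L_j\subset V\quad\Longrightarrow\quad \pi_{V\cap L^\perp}L_j=L_j\cap L^\perp .
\end{equation}
The members of $\cT_r$ have dimension $r$. If $r\le k-3$ and $L\in\cT_r$ is a proper subspace of $L_j$, then \eqref{eq:quot} and Lemma \ref{lem:vote} give a vector in $A_L\cap L_j$. By induction, $L_j$ contains a member of $\cT_r$ for every $r\le\min\{\dim L_j,k-2\}$. In particular, $L_j\in\cF$ whenever $\dim L_j\le k-2$.

We have $|\cT_r|\le(k^3m)^r$. The step therefore applies Lemma \ref{lem:vote} $O(m^{k-3})$ times, each time in dimension $O(m)$. It costs $O(m^{k-1})$ calls.

{\em Step 3.} Suppose $\dim L_j=k-1$. By the above, $L+\R a\subset L_j$ for some $L\in\cT_{k-3}$ and $a\in A_L$. Applying \eqref{eq:quot} to $L+\R a$ shows that the projection of $L_j$ onto $U_L\cap a^\perp$ is a line $\Lambda$, and that $L_j=L+\R a+\Lambda$. This line is in the catalogue, so $L_j\in\cF$.

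Each $L\in\cT_{k-3}$ requires at most $\dim V+4k^3m=O(m)$ scans. The step costs $O(m^{k-3}\cdot m\cdot m)=O(m^{k-1})$ calls.

{\em Step 4.} The family $\cF$ is finite and its members have dimension at most $k-1$, so a generic $W_1$ qualifies. An edge direction of $\pi_{W_1}X$ has at most one preimage in each member of $\cF$, so $\cE$ is finite. Since $L_j\in\cF$, the projection maps $X_j$ bijectively onto $\pi_{W_1}X_j$, and hence maps edges to edges. By (E), every $X_j$ is an $\cE$-polytope. The step costs $O(m^{k-2})$ calls by Corollary \ref{cor:proj}.

{\em Step 5.} A generic $W$ qualifies, and the step costs $O(m^{k-1})+n$ calls. A polytope $X'$ with the required properties exists, because $X$ is one. For any such $X'$, the function $h_X-h_{X'}$ belongs to $G_{k-1}$ and vanishes on $W$. It is linear by Lemma \ref{lem:lift}, and it vanishes at every $\e_i$. Hence $X'=X$.
\end{proof}

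\section{Lower bounds}\label{sec:lower}

\subsection{A lower bound of order $m^{k-1}$ in $\R^k$}

For arbitrary polytopes, a facet that has not been probed may conceal another vertex. That argument does not apply here, because adding a vertex need not preserve membership in $\cP(n,m,k)$. Indeed, by Theorem \ref{th:upper}, the number of calls can be far below the number of facets. We need a modification that stays in the class and changes the support function only in a narrow set of directions. The smallest case shows the idea.

\begin{Ex}[Four triangles in place of six segments]\label{ex:three}
For $y\in\R^3$, let
\[
 g(y)=\Big[\max\{y_1,y_2,y_3\}+\sum_{i<j}\max\{0,\,y_j-y_i,\,y_j\}\Big]
      -\Big[\sum_i y_i^++\sum_{i<j}(y_j-y_i)^+\Big].
\]
The first bracket is the support function of a sum of four triangles. The second is that of a sum of six segments. Identities \eqref{eq:kac} and \eqref{eq:incl} below, with $s=2$ and $k=3$, give
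\[
 g(y)=\min_i y_i^+-\min_i(-y_i)^+ .
\]
So the brackets differ exactly when the $y_i$ are all positive or all negative.

Write $d=(x_1,x_2,t)$. For $z\in\{0,\dots,\ell-1\}^2$, substitute
\[
 y_1=x_1-z_1t,\qquad y_2=x_2-z_2t,\qquad y_3=t-y_1-y_2 .
\]
The brackets can now differ only if $t\ne0$ and $z=(\lfloor x_1/t\rfloor,\lfloor x_2/t\rfloor)$. The six segments depend on $z$ only through, respectively,
\[
 z_1,\quad z_2,\quad z_1+z_2,\quad z_1-z_2,\quad 2z_1+z_2,\quad z_1+2z_2 .
\]
Thus fewer than $12\ell$ different segments occur as $z$ runs through its $\ell^2$ values. Let $Z$ be their sum.

For each $z$, replacing its six segments by its four triangles turns $Z$ into a different member of $\cP(3,12\ell,3)$. One oracle call distinguishes at most one of these polytopes from $Z$. An algorithm that is given $Z$ must exclude them all, so $Q(3,m,3)\ge\lfloor m/12\rfloor^2$.
\end{Ex}

The general construction uses the combinatorial identity behind Kac's formula for the expected maximum of a random walk \cite{Kac}. We recall the standard proof, which is attributed to Dyson. Geometrically, the identity says that every simplex can be completed to a sum of segments by adding simplices of the same dimension.

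\begin{Lem}[Kac's identity]\label{lem:kac}
For real numbers $x_1,\dots,x_s$,
\begin{equation}\label{eq:kac}
 \sum_{\sigma}\ \max_{0\le i\le s}\big(x_{\sigma(1)}+\dots+x_{\sigma(i)}\big)
 =\sum_{S\neq\emptyset}(|S|-1)!\,(s-|S|)!\,\Big(\sum_{i\in S}x_i\Big)^+,
\end{equation}
where $\sigma$ runs over the permutations and $S$ over the nonempty subsets of $I=\{1,\dots,s\}$.
\end{Lem}

\begin{proof}
Denote the left side by $\Sigma(I)$, and let $\theta=\sum_{i\in I}x_i$. If $\theta\le0$, omit the last partial sum from each maximum and group the permutations by $\sigma(s)$. If $\theta>0$, omit the empty partial sum, take $x_{\sigma(1)}$ out of the maximum, and group by $\sigma(1)$. In both cases
\[
 \Sigma(I)=(s-1)!\,\theta^++\sum_{i\in I}\Sigma(I\setminus\{i\}).
\]
The identity follows by induction from $\Sigma(\emptyset)=0$.
\end{proof}

We combine this with an inclusion--exclusion identity of the kind used in \cite{WS,KMPS} to shorten maxima. The role of Lemma \ref{lem:kac} is to remove the negative coefficients, which are not allowed in \eqref{eq:f}.

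\begin{Lem}[A localized modification]\label{lem:bump}
For $y\in\R^k$, let $g(y)=\min_iy_i^++(-1)^k\min_i(-y_i)^+$. There are positive integers $\lambda$ and $\mu$, depending only on $k$, such that
\[
 g(y)+\lambda\sum_{a\in\{-1,0,1\}^k}(a^\top y)^+
\]
is a sum of $\mu$ maxima, each of at most $k$ linear functions.
\end{Lem}

\begin{proof}
By inclusion--exclusion,
\[
 \min_iy_i^+=\sum_{\emptyset\ne S\subseteq\{1,\dots,k\}}(-1)^{|S|-1}\Big(\max_{i\in S}y_i\Big)^+ .
\]
Also $\min_i(-y_i)^+=(\max_iy_i)^+-\max_iy_i$. The terms with $k+1$ pieces cancel in $g$, which leaves
\begin{equation}\label{eq:incl}
 g(y)=(-1)^{k-1}\max_iy_i+\sum_{0<|S|<k}(-1)^{|S|-1}\Big(\max_{i\in S}y_i\Big)^+ .
\end{equation}

Each term with a negative sign has the form $-\max\{u_0,\dots,u_s\}$, where $s\le k-1$ and the $u_i$ are distinct members of the list of linear functions $0,y_1,\dots,y_k$. Put $x_i=u_i-u_{i-1}$. Then $\max\{u_0,\dots,u_s\}-u_0$ is the term of \eqref{eq:kac} that belongs to the identity permutation. So $-\max\{u_0,\dots,u_s\}$ equals $-u_0$, plus the other $s!-1$ maxima in \eqref{eq:kac}, minus the right side of \eqref{eq:kac}. Each sum $\sum_{i\in S}x_i$ has the form $a^\top y$ with $a\in\{-1,0,1\}^k$.

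After these substitutions, $g$ is a sum of maxima of at most $k$ linear functions, minus $\sum_a\lambda_a(a^\top y)^+$ for some integers $\lambda_a\ge0$. Take a positive integer $\lambda\ge\max_a\lambda_a$. Each remaining term $(\lambda-\lambda_a)(a^\top y)^+$ is a maximum of two linear functions.
\end{proof}

\begin{Th}[Lower bound in $\R^k$]\label{th:lower}
There is a constant $\kappa=\kappa(k)$ such that every deterministic or randomized algorithm for $\cP(k,m,k)$ needs at least $\frac23\lfloor m/\kappa\rfloor^{k-1}-1$ oracle calls.
\end{Th}

\begin{proof}
Let $g$, $\lambda$ and $\mu$ be as in Lemma \ref{lem:bump}. Put $\kappa=5^{k-1}(4k+1)+\mu$ and $\ell=\lfloor m/\kappa\rfloor$. We may assume $\ell\ge1$. Write $d=(x,t)\in\R^{k-1}\times\R$. For $z\in\{0,\dots,\ell-1\}^{k-1}$, define an invertible linear map $d\mapsto y^z$ by
\[
 y^z_i=x_i-z_it\quad(i<k),\qquad y^z_k=t-\sum_{i<k}y^z_i ,
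\]
and set $g_z(d)=g(y^z)$. No $g_z$ is identically zero.

If $g_z(d)\neq0$, then the $y_i^z$ are nonzero and have a common sign. Their sum is $t$, so $0<y_i^z/t<1$, and $z_i=\lfloor x_i/t\rfloor$ for $i<k$. Hence {\em at most one $g_z$ is nonzero at any given $d$.}

For $a\in\{-1,0,1\}^k$ we have
\[
 a^\top y^z=\sum_{i<k}(a_i-a_k)x_i+\Big(a_k-\sum_{i<k}(a_i-a_k)z_i\Big)t=b^\top d ,
\]
where $b$ belongs to $\Gamma=\{-2,\dots,2\}^{k-1}\times\{-2k\ell,\dots,2k\ell\}$. For fixed $z$, distinct vectors $a$ give distinct vectors $b$. Let $Z$ be the sum of segments with support function
\[
 h_Z(d)=\lambda\sum_{b\in\Gamma}(b^\top d)^+ .
\]
By Lemma \ref{lem:bump}, the function $h_Z+g_z$ is a sum of at most $|\Gamma|+\mu\le\kappa\ell\le m$ maxima of at most $k$ linear functions. It is therefore the support function of a polytope $X^z\in\cP(k,m,k)$. These $\ell^{k-1}$ polytopes are distinct.

Run a deterministic algorithm with a budget of $q$ calls on $Z$. For all but at most $q$ values of $z$, the run on $X^z$ receives the same answers and has the same output. The algorithm is thus correct on at most $q+1$ of the $X^z$. Averaging over the random choices of a randomized algorithm gives $q+1\ge\frac23\ell^{k-1}$.
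\end{proof}

\begin{Rem}
Theorem \ref{th:lower} holds, up to a factor $2^{k-1}$, even if the oracle returns the entire face $F_d(X)$ for each $d\ne0$. Indeed, if a nonzero $d=(x,t)$ lies in the closure of $\{g_z\neq0\}$, then $t\neq0$ and $x/t\in z+[0,1]^{k-1}$. This happens for at most $2^{k-1}$ values of $z$. For the other values, \eqref{eq:faces} gives $F_d(X^z)=F_d(Z)$.
\end{Rem}

\subsection{A lower bound of $mn$ in $\R^n$}

The remaining term comes from counting parameters. The following argument makes the count valid for adaptive and randomized algorithms.

\begin{Prop}\label{prop:mn}
For $n\ge2$, every deterministic or randomized algorithm for $\cP(n,m,2)$ needs at least $mn$ oracle calls.
\end{Prop}

\begin{proof}
Let $(a_1,\dots,a_m)$ be a standard Gaussian vector in $(\R^n)^m$, and let $X=\sum_j[-a_j,a_j]$. Then $\oracle(d)=\sum_j|a_j^\top d|$. Almost surely the $a_j$ are nonzero and pairwise nonparallel. In that case the edge vectors of $X$ are the vectors $\pm2a_j$, so any given output is correct for only finitely many such tuples.

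Consider a deterministic algorithm with $q<mn$ calls. For each $\varepsilon\in\{-1,1\}^{q\times m}$, consider the run in which the $i$th call, at $d$, receives the answer $\sum_j\varepsilon_{ij}a_j^\top d$. (Extend the algorithm arbitrarily to answers that no polytope would give.) The true run always coincides with one of these finitely many runs.

For fixed $\varepsilon$, the answers are $q$ adaptively chosen linear measurements of a Gaussian vector. By induction on the number of measurements, the conditional law of this vector given the answers is a nondegenerate Gaussian on an affine subspace of dimension at least $mn-q\ge1$. This law has no atoms, so the output is correct with probability zero. Summing over $\varepsilon$ shows that the true run is correct with probability zero. By Fubini's theorem, the same holds for a randomized algorithm.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
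The upper bound is Corollary \ref{cor:proj} for $n\le k$ and Theorem \ref{th:upper} for $n>k$.

For the lower bound, let $r=\min\{n,k\}\ge2$. The class $\cP(n,m,k)$ contains $\cP(n,m,2)$. It also contains a copy of $\cP(r,m,r)$ in the first $r$ coordinates, and on that copy $\oracle(d)$ depends only on those coordinates of $d$. By Proposition \ref{prop:mn} and Theorem \ref{th:lower}, the number of calls is at least
\[
 \max\Big\{mn,\ \tfrac23\lfloor m/\kappa(r)\rfloor^{r-1}-1\Big\}.
\]
The second entry is of order $m^{r-1}$ once $m$ exceeds a constant depending on $k$. For smaller $m$, we have $m^{r-1}=O(mn)$. In both cases the maximum is at least $c_k(mn+m^{r-1})$.
\end{proof}

\section{Discussion}\label{sec:disc}

We have determined, up to factors depending only on $k$, how many directional derivatives are needed to recover the subdifferential of a sum of $m$ maxima of $k$ functions. Table \ref{tab} lists the main cases.

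\begin{table}[ht]
\centering
\begin{tabular}{|l|l||c|l|l|}
\hline
Pieces & Dimension & Order of calls & Upper bound & Lower bound\\ \hline\hline
$k=2$ & $n\ge2$ & $mn$ & Cor.~\ref{cor:proj}, Thm~\ref{th:upper} & Prop.~\ref{prop:mn}\\
$k=3$ & $n\ge3$ & $mn+m^2$ & Cor.~\ref{cor:proj}, Thm~\ref{th:upper} & Ex.~\ref{ex:three}, Prop.~\ref{prop:mn}\\ \hline
$k\ge2$ & $2\le n\le k$ & $m^{n-1}$ & Cor.~\ref{cor:proj} & Thm~\ref{th:lower}\\
$k\ge2$ & $n>k$ & $mn+m^{k-1}$ & Thm~\ref{th:upper} & Thm~\ref{th:lower}, Prop.~\ref{prop:mn}\\ \hline
\end{tabular}
\caption{Optimal order of the number of oracle calls for $X\in\cP(n,m,k)$.}\label{tab}
\end{table}

With a separate oracle for each term, the case $m=1$ of Theorem \ref{th:main} gives a total of $O(mn)$ calls. Relative to $mn$, observing only the sum multiplies the cost by a factor of order $1+m^{\min\{n,k\}-2}/n$. This loss occurs even for functions that are very close to an $\ell_1$ term. In Example \ref{ex:three}, all but four of the maxima have just two pieces.

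Several questions remain open. We have not determined how the constants depend on $k$. We have also counted only oracle calls. The candidate lists and catalogues of Section \ref{sec:n} may be exponentially long, and we do not know whether the same number of calls can be achieved deterministically with polynomially many arithmetic operations. Finally, the hard instances rely on many linear dependencies among their edge directions. It would be interesting to have a bound that adapts to these dependencies and falls to $O(mn)$ when there are few of them.

\begin{thebibliography}{99}

\bibitem{AH}
C.~Audet and W.~Hare.
\newblock Algorithmic construction of the subdifferential from directional derivatives.
\newblock arXiv:1609.02928, 2016.

\bibitem{CY}
R.~Cole and C.K. Yap.
\newblock Shape from probing.
\newblock {\em Journal of Algorithms}, 8(1):19--38, 1987.

\bibitem{DG}
A.~Daniely and E.~Granot.
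\newblock An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network.
\newblock In {\em International Conference on Learning Representations}, 2023. arXiv:2105.09673.

\bibitem{DEY}
D.~Dobkin, H.~Edelsbrunner, and C.K. Yap.
\newblock Probing convex polytopes.
\newblock In {\em Proceedings of the 18th ACM Symposium on Theory of Computing}, pages 424--432, 1986.

\bibitem{EFG}
I.Z. Emiris, V.~Fisikopoulos, and B.~G\"artner.
\newblock Efficient edge-skeleton computation for polytopes defined by oracles.
\newblock arXiv:1412.3987, 2014.

\bibitem{GS}
P.~Gritzmann and B.~Sturmfels.
\newblock Minkowski addition of polytopes: computational complexity and applications to Gr\"obner bases.
\newblock {\em SIAM Journal on Discrete Mathematics}, 6(2):246--269, 1993.

\bibitem{Kac}
M.~Kac.
\newblock Toeplitz matrices, translation kernels and a related problem in probability theory.
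\newblock {\em Duke Mathematical Journal}, 21:501--509, 1954.

\bibitem{KY}
K.A. Khan and Y.~Yuan.
\newblock Constructing a subgradient from directional derivatives for functions of two variables.
\newblock arXiv:2001.10670, 2020.

\bibitem{KMPS}
C.~Koutschan, B.~Moser, A.~Ponomarchuk, and J.~Schicho.
\newblock Representing piecewise linear functions by functions with small arity.
\newblock arXiv:2305.16933, 2023.

\bibitem{RW}
R.T. Rockafellar and R.J.-B. Wets.
\newblock {\em Variational Analysis}.
\newblock Springer, Berlin, 1998.

\bibitem{WS}
S.~Wang and X.~Sun.
\newblock Generalization of hinging hyperplanes.
\newblock {\em IEEE Transactions on Information Theory}, 51:4425--4431, 2005.

\end{thebibliography}

\end{document}
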